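\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\vcdim}{\operatorname{VC-dim}}

\newtheorem{prop}{Proposition}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\title{On the Vapnik-Chervonenkis dimension of products of balls and of Cartesian powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the $d$th Cartesian power of a concept class of finite Vapnik-Chervonenkis dimension has dimension either $O(d)$ or at least $(1-o(1))\,d\log_2 d$, and in the second case we give an asymptotic formula for it. We apply this to $\ell_\infty^d(\ell_2^k)$, the product of $d$ copies of Euclidean $k$-space with the sup norm. For each $k\geq 2$, its balls have Vapnik-Chervonenkis dimension $(\alpha_k+o(1))\,d\log_2 d$, where $\alpha_k=\lceil k/2\rceil$ with the single exception $\alpha_3=1$.
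\end{abstract}

\section{Introduction}

A \emph{concept class} on a set $X$ is a nonempty family $\E$ of subsets of $X$, and a \emph{sample} is a finite subset of $X$. It will be convenient to record the points that a concept leaves out, so we call the sets
$$\sigma\setminus E,\qquad E\in\E,$$
the \emph{cuts} of the sample $\sigma$. The class \emph{shatters} $\sigma$ if all subsets of $\sigma$ are cuts. The supremum of the sizes of shattered samples is the \emph{Vapnik-Chervonenkis (VC) dimension} $\vcdim(\E)$, which governs the amount of data needed to learn from $\E$ \cite{vc}. Throughout, $\log$ stands for $\log_2$.

Euclidean balls in $\R^k$ have VC dimension $k+1$ \cite{dudley}, and products of $d$ intervals have VC dimension $2d$ \cite{wd}. The balls of a normed plane have VC dimension at most $3$, while from dimension three on there is no general bound; see \cite{nt} and the recent work \cite{bdmmw}. G\'omez G\'omez and Kaufmann \cite{gk} proved the formula $\lfloor(3d+1)/2\rfloor$, announced by Despr\'es \cite{despres}, for the balls of $\ell_\infty^d$. Their proof goes through \emph{degenerate balls}, that is, products of unbounded intervals, which are limits of balls of growing radius. It shows that in $\ell_\infty^d$ the VC dimensions of balls and of degenerate balls differ by at most one, and they suggest studying degenerate balls in other normed spaces.

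\medskip

We ask what becomes of these results when the $d$ coordinates are complex numbers or, more generally, vectors. What replaces $3d/2$, and do the degenerate balls still account for the complexity of all balls?

For a finite-dimensional normed space $X$, let $\ell_\infty^d(X)$ be $X^d$ with the norm $\max_j\|x_j\|$, and let $\mathcal C_d(X)$ be its class of closed balls. These are the products of $d$ balls of $X$ with a common radius. Write $\ell_2^k$ for Euclidean $\R^k$. A \emph{degenerate ball} of $\ell_\infty^d(\ell_2^k)$ is a product of $d$ sets, each of which is a closed half-space or all of $\R^k$. We denote the class of these by $\mathcal D_d(\ell_2^k)$. For $k=1$ we have the classes of \cite{gk}, and for $k=2$ the balls are polydiscs in $\mathbb C^d$.

\begin{mainthm}
Fix $k\geq 2$. As $d\to\infty$,
\begin{align*}
\vcdim(\mathcal D_d(\ell_2^k))&=\lfloor k/2\rfloor\, d\log d+O(d\log\log d),\\
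\vcdim(\mathcal C_d(\ell_2^k))&=\alpha_k\, d\log d+O(d\log\log d),
\end{align*}
where $\alpha_3=1$ and $\alpha_k=\lceil k/2\rceil$ for $k\neq 3$.
\end{mainthm}

Hence balls and degenerate balls have asymptotically equal VC dimensions exactly when $k$ is even or $k\in\{1,3\}$.

Degenerate balls form a Cartesian power $\E^d=\{E_1\times\dots\times E_d: E_j\in\E\}$. For a class $\E$ of VC dimension $s$, the known general bound is $\vcdim(\E^d)=O(sd\log d)$ \cite{vw}. The same bound holds for $d$-fold unions, where it is attained up to a constant factor by certain classes \cite{ea}, among them half-spaces in dimension at least four \cite{cmk}. The work closest to ours is that of Gillibert, Lachmann and M\"ullner \cite{glm}. They proved that boxes and cubes on the $d$-torus have VC dimension $d\log d+O(d\log\log d)$, and they pointed out the lack of general lower bounds for products. Since discs and half-planes cut arcs from a circle, their theorem gives the lower bounds above when the coefficient is $1$.

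We obtain the Main Theorem from a formula valid for all Cartesian powers. It involves a truncated shattering coefficient, which counts only small cuts:
$$
\Nc_s(\E,n)=\max_{\#\sigma\leq n}\#\{F: F\mbox{ is a cut of }\sigma\mbox{ and }\#F\leq s\}.
$$
This is a form of the shallow-cell complexity \cite{cgks} of the complements of the concepts. Clearly $1\leq\Nc_s(\E,n)\leq (n+1)^s$.

\begin{thmx}\label{A}
For each integer $s\geq1$ there is a constant $C_s$ with the following property. If $\vcdim(\E)\leq s$, $d\geq 1$ and $L=\log\Nc_s(\E,d)$, then
$$
\left|\frac{\vcdim(\E^d)}{d}-L\right|\leq C_s\log(2+L).
$$
\end{thmx}

The class $\mathcal C_d(X)$ is not a power, because its factors share a radius. The next result deals with this. It also shows that the linear growth found in \cite{gk} characterizes polyhedral norms.

\begin{thmx}\label{B}
Let $X$ be a finite-dimensional normed space with unit ball $K$, and let $\U$ be the class of translates of $K$.
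\begin{enumerate}
\item If $K$ is a polytope, then $\vcdim(\mathcal C_d(X))=O(d)$. Otherwise,
$$\vcdim(\mathcal C_d(X))\geq d\log d-O(d\log\log d).$$
\item If $K$ is semialgebraic and is not a polytope, then $\vcdim(\U)<\infty$ and, for each fixed integer $s\geq\vcdim(\U)$,
$$\vcdim(\mathcal C_d(X))=d\log\Nc_s(\U,d)+O(d\log\log d).$$
\end{enumerate}
\end{thmx}

What is left is a counting problem in $\R^k$. Let $\mathcal H_k$ consist of $\R^k$ and its closed half-spaces, and let $\U_k$ consist of the closed Euclidean balls of radius $1$. Both classes have VC dimension at most $k+1$.

\begin{thmx}\label{C}
Fix $k\geq2$. Then $\Nc_{k+1}(\mathcal H_k,n)=\Theta(n^{\lfloor k/2\rfloor})$ and $\Nc_{k+1}(\U_k,n)=\Theta(n^{\alpha_k})$.
\end{thmx}

The statement about half-spaces is classical. The case $k=3$ rests on the idea used by Gr\"unbaum \cite{gr}, Heppes and Straszewicz to prove V\'azsonyi's conjecture on diameters. We have not found in the literature the lower bound for odd $k\geq5$, which concerns intersections of congruent balls. For unions of congruent balls, complexity of order $n^{\lceil k/2\rceil}$ is known to occur, and there $k=3$ is no exception \cite{ep}.

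The first formula of the Main Theorem is immediate from Theorems \ref{A} and \ref{C}, and the second from Theorems \ref{B} and \ref{C}. We prove these three theorems in Section 2.

\section{Proof of main results}

We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. The letters $c_s$ and $C_s$ denote positive constants that depend only on $s$ and may change from line to line. We often use the fact that if $F$ is a cut of $\sigma$ and $\tau\subset\sigma$, then $F\cap\tau$ is a cut of $\tau$.

Propositions \ref{p:basic} and \ref{p:upper} give the upper bounds in Theorems \ref{A} and \ref{B}. Propositions \ref{p:tree} and \ref{p:conc} prepare the lower bound, and Proposition \ref{p:pairs} is needed for Theorem \ref{C}. The first combines the shifting technique of Alon \cite{alon} and Frankl \cite{frankl} with random sampling in the manner of Clarkson and Shor \cite{cs}.

\begin{prop}\label{p:basic}
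Let $s\geq1$ and $\vcdim(\E)\leq s$.
\begin{enumerate}
\item If $1\leq n'\leq n$, then $\Nc_s(\E,n)\leq(3sn/n')^s\,\Nc_s(\E,n')$.
\item If $\#\sigma\leq n$ and $0<\varepsilon\leq1$, then, summing over all cuts $F$ of $\sigma$,
$$\sum_F2^{-\varepsilon\#F}\leq(2/\varepsilon)^s\,\Nc_s(\E,n).$$
\end{enumerate}
\end{prop}

\begin{proof}
1. If $n'<s$, the bound $(n+1)^s$ suffices. Otherwise, split a sample of at most $n$ points into at most $3sn/n'$ parts of size at most $\lfloor n'/s\rfloor$. A cut of size at most $s$ lies in a union of $s$ parts, with repetitions allowed. It is a cut of that union, which has at most $n'$ points.

2. There is an injection $T$, defined on the cuts of $\sigma$, with $T(F)\subset F$ and $\#T(F)\leq s$. Indeed, to \emph{shift} a family at a point $x$ is to replace each member $F$ by $F\setminus\{x\}$, unless the latter is already a member. This operation is injective and creates no new shattered sets \cite{alon,frankl}. Shift the family of cuts repeatedly until nothing changes. The resulting family is closed under taking subsets, so its members are shattered and have size at most $s$. Let $T$ be the composition of the shifts.

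Put $p=1-2^{-\varepsilon}\geq\varepsilon/2$, and form $\tau\subset\sigma$ by keeping each point independently with probability $p$. The event $F\cap\tau=T(F)$ has probability at least $p^s2^{-\varepsilon\#F}$. The cuts $F$ for which it occurs give distinct cuts of $\tau$ of size at most $s$, so there are at most $\Nc_s(\E,n)$ of them. Now take expectations.
\end{proof}

\begin{prop}\label{p:upper}
Let $s\geq 1$ and $\vcdim(\E)\leq s$. Suppose that a sample $S\subset X^d$ of size $n=td$, $t\geq1$, has at least $2^n/Q$ cuts with respect to $\E^d$, where $Q\geq1$. Then
$$
t\leq\log\Nc_s(\E,d)+1+s\log(6st^2)+\Big(\frac1d+\frac1t\Big)\log Q.
$$
\end{prop}

\begin{proof}
Let $\pi_j$ be the $j$th coordinate projection. For each cut $A$ of $S$, fix a representation $A=S\setminus\prod_jE_j$ and put $F_j=\pi_j(S)\setminus E_j$. Then $F_j$ is a cut of $\pi_j(S)$, and
\begin{equation}\label{e:union}
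A=\bigcup_{j=1}^d\big(S\cap\pi_j^{-1}(F_j)\big).
\end{equation}
Choose the cut $A$ uniformly at random, and let $h_j$ be the Shannon entropy of $F_j$. Since $F_1,\dots,F_d$ determine $A$, we have $\sum_jh_j\geq n-\log Q$.

By \eqref{e:union}, the event $F_j=F$ forces $A$ to contain a fixed set of at least $\#F$ points. Its probability is therefore at most $Q2^{-\#F}$, and so
$$\mathbb E\,\#F_j\leq h_j+\log Q.$$
Put $\varepsilon=1/t$ and $Z=(6st^2)^s\Nc_s(\E,d)$. By the two parts of Proposition \ref{p:basic}, the sum of $2^{-\varepsilon\#F}$ over the cuts of $\pi_j(S)$ is at most $Z$. Jensen's inequality gives
$$
h_j-\varepsilon\,\mathbb E\,\#F_j=\sum_F\mathbb P(F_j=F)\log\frac{2^{-\varepsilon\#F}}{\mathbb P(F_j=F)}\leq\log Z.
$$
Hence $(1-\varepsilon)h_j\leq\log Z+\varepsilon\log Q$. Summing over $j$, we get
$$n-d-\log Q\leq(1-\varepsilon)(n-\log Q)\leq d\log Z+d\varepsilon\log Q,$$
and the claim follows on dividing by $d$.
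\end{proof}

We regard the elements of $V_1\times\dots\times V_i$ as words of length $i$. An \emph{extension} of a word is obtained by appending one letter.

\begin{prop}\label{p:tree}
Let $H\subset V_1\times\dots\times V_r$ with $1\leq\#H\leq2^L$. There are integers $a_1,\dots,a_r\geq0$ and nonempty sets $P_0,\dots,P_r=H$, where $P_i$ consists of prefixes of length $i$ of words of $H$, such that each word of $P_{i-1}$ has at least $2^{a_i}$ extensions in $P_i$, and
$$\log\#H-r\log(2L+2)\leq a_1+\dots+a_r\leq L.$$
\end{prop}

\begin{proof}
We go downwards from $P_r=H$. Given $P_i$, sort the prefixes of length $i-1$ of its words by the integer part of the logarithm of their number of extensions in $P_i$. At most $L+1$ values occur. Let $a_i$ be the value that accounts for the most words of $P_i$, and let $P_{i-1}$ be the corresponding set of prefixes. Then
$$2^{a_i}\#P_{i-1}\leq\#P_i\leq(L+1)\,2^{a_i+1}\#P_{i-1}.$$
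Multiply these inequalities and use $\#P_0=1$.
\end{proof}

The next statement is the standard random construction of a bipartite expander, with the parameters we need.

\begin{prop}\label{p:conc}
Let $d',M$ be positive integers, let $q>0$ satisfy $e^2M(q/d')^3<1/2$, and let $\#\Omega\leq Md'$. There are sets $\Omega_1,\dots,\Omega_{d'}\subset\Omega$, each of size at most $5M$, such that every $A\subset\Omega$ with $\#A\leq q$ admits an injection $f:A\to[d']$ with $\omega\in\Omega_{f(\omega)}$ for all $\omega\in A$.
\end{prop}

\begin{proof}
Take five independent uniformly random injections $\Omega\to[d']\times[M]$, and let $\Omega_j$ be the set of points sent into $\{j\}\times[M]$ by at least one of them. Note that $q<d'$. If the conclusion fails, then by Hall's theorem there are $1\leq l\leq q$, a set of $l$ points and a set $J$ of $l$ indices such that all five injections send these points into $J\times[M]$. This has probability at most
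$$
\sum_{1\leq l\leq q}\binom{Md'}{l}\binom{d'}{l}\Big(\frac l{d'}\Big)^{5l}\leq\sum_{l\geq1}\big(e^2M(q/d')^3\big)^l<1,
$$
as required.
\end{proof}

The last proposition is known in a sharper form \cite{akp}. We include its short proof.

\begin{prop}\label{p:pairs}
Suppose that every $\tau\subset\sigma$ has at most $c\,\#\tau$ cuts of size two. Then $\sigma$ has at most $1+2^{2^sc}\,\#\sigma$ cuts of size at most $s$.
\end{prop}

\begin{proof}
Join two points of $\sigma$ if they lie in a common cut of size at most $s$. Let $\tau\subset\sigma$, and let $\tau'$ be a uniformly random subset of $\tau$. Each edge inside $\tau$ is a cut of $\tau'$ with probability at least $2^{-s}$, so $\tau$ spans at most $2^{s-1}c\,\#\tau$ edges. Thus every nonempty induced subgraph has a vertex of degree at most $2^sc$. Deleting such vertices one at a time, we see that the graph has at most $2^{2^sc}\#\sigma$ nonempty cliques. Every cut of size at most $s$ is a clique.
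\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
If $\E^d$ shatters $td$ points with $t\geq1$, then Proposition \ref{p:upper} with $Q=1$ gives
\begin{equation}\label{e:boot}
t\leq L+C_s(1+\log t).
\end{equation}
It follows that $t\leq2L+C_s$. Substituting this back into \eqref{e:boot} yields $t\leq L+C_s\log(2+L)$, which is the upper bound.

For the lower bound we may assume that $L$ is large in terms of $s$, since otherwise it suffices to increase $C_s$. As $L\leq s\log(d+1)$, we may then assume $d\geq L^3$.

As in \cite{glm}, we split the set to be shattered into small blocks and match blocks to coordinates. There, each coordinate serves one block. Here it has to serve several, and its options for each depend on the choices it has already made. We therefore match in rounds, accept a small loss in each round, and repair the loss with a few reserved coordinates.

\smallskip
\emph{Step 1: a regular family of cuts.} By Proposition \ref{p:basic}, some sample of at most $d/2$ points has at least $(9s)^{-s}2^L$ cuts of size at most $s$. Remove the points of one of these cuts, and call the remaining sample $\sigma$. Then $\emptyset$ is a cut of $\sigma$, and the number of cuts of size at most $s$ has dropped by a factor of at most $2^s$. Since $L$ is large, $\#\sigma\geq2s$, and for some $r\in[s]$ there are at least $c_s2^L$ cuts of size exactly $r$. Some point $z\in\sigma$ lies in at most half of them.

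Partition $\sigma\setminus\{z\}$ at random into sets $V_1,\dots,V_r$. Let $H$ be the family of cuts that avoid $z$ and have exactly one point in each $V_i$. A cut of size $r$ that avoids $z$ belongs to $H$ with probability $r!/r^r$, so we can fix a partition with $c_s2^L\leq\#H\leq2^L$. View $H$ as a set of words, and take $P_i$ and $a_i$ from Proposition \ref{p:tree}. Then
$$L-C_s\log L\leq a_1+\dots+a_r\leq L.$$

Set
$$
d'=\lceil d/L\rceil,\qquad m=d-d',\qquad h=\lceil d/L^3\rceil,\qquad b_i=\max\{0,\,a_i-\lceil8\log L\rceil\}.
$$
Let $\Omega$ be a disjoint union of \emph{blocks} $G_{i,g}$, for $i\in[r]$ and $g\in[m]$, with $\#G_{i,g}=b_i$. Since $m\geq d(1-2/L)\geq d/2$, we have
$$d(L-C_s\log L)\leq\#\Omega\leq dL.$$

We say that a map $\varphi:\Omega\to\sigma$ \emph{offers} the sets $\varphi^{-1}(F)$, $F\in H\cup\{\emptyset\}$. We shall construct $\varphi_1,\dots,\varphi_d$ such that every $A\subset\Omega$ is a union $A_1\cup\dots\cup A_d$ with $A_j$ offered by $\varphi_j$. This will finish the proof. Indeed, if $A_j=\varphi_j^{-1}(\sigma\setminus E_j)$, then the point $(\varphi_1(\omega),\dots,\varphi_d(\omega))$ lies outside $\prod_jE_j$ exactly when $\omega\in A$. So these $\#\Omega$ points are distinct and are shattered by $\E^d$.

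\smallskip
\emph{Step 2: the first $m$ coordinates.} Note that $\#V_i\leq d/2\leq m$. Independently for each $i\in[r]$ and $j\in[m]$, choose a uniformly random injection $\iota_{i,j}:V_i\to[m]$. Then, independently for each $u\in V_i$, choose a uniformly random subset $R_j(u)$ of the block $G_{i,\iota_{i,j}(u)}$. For fixed $j$, the sets $R_j(u)$, $u\in\sigma\setminus\{z\}$, are pairwise disjoint. Let $\varphi_j$ send $R_j(u)$ to $u$, and all remaining points to $z$. Then $\varphi_j$ offers $R_j(u_1)\cup\dots\cup R_j(u_r)$ for every word $u_1\cdots u_r\in H$.

Given $A\subset\Omega$ and $w\in P_{i-1}$, say that $(j,w)$ \emph{fits} $g\in[m]$ if there is $u\in V_i$ with
\begin{equation}\label{e:fit}
wu\in P_i,\qquad\iota_{i,j}(u)=g,\qquad R_j(u)=A\cap G_{i,g}.
\end{equation}
We claim that the following holds with positive probability.
\begin{itemize}
\item[$(*)$] For every $A\subset\Omega$, every $i$ with $b_i>0$, all $J,\Gamma\subset[m]$ of size $h$, and all words $w_j\in P_{i-1}$ $(j\in J)$, there are $j\in J$ and $g\in\Gamma$ such that $(j,w_j)$ fits $g$.
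\end{itemize}
Fix $A,i,J,\Gamma$ and the words, and let $j\in J$. Choose a set $U$ of $2^{a_i}$ letters $u$ with $w_ju\in P_i$. Put $\lambda_g=1-2^{-b_i}$ for $g\in\Gamma$, and $\lambda_g=1$ for the other $g\in[m]$. The probability that $(j,w_j)$ fits no $g\in\Gamma$ is at most
$$
\mathbb E\prod_{u\in U}\lambda_{\iota_{i,j}(u)}\leq\Big(\frac1m\sum_{g=1}^m\lambda_g\Big)^{2^{a_i}}\leq\exp\Big(-\frac hm\,2^{a_i-b_i}\Big)\leq\exp(-L^5).
$$
The first inequality is Maclaurin's, because the expectation is a normalized elementary symmetric polynomial in the $\lambda_g$. Different indices $j$ are independent, so $(*)$ fails for the fixed data with probability at most $\exp(-hL^5)\leq\exp(-dL^2)$. There are at most $2^{dL}\cdot s\cdot4^d\cdot2^{dL}$ choices of data. As $L$ is large, the claim follows. Fix an outcome satisfying $(*)$.

\smallskip
\emph{Step 3: covering most of $A$.} Let $A\subset\Omega$. At the start, every $j\in[m]$ is \emph{active} and carries the empty word $w_j$. We perform rounds $i=1,\dots,r$, in such a way that after round $i$ every active index carries a word of $P_i$.

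If $b_i=0$, extend each active word arbitrarily within $P_i$. If $b_i>0$, take a maximal matching between the active indices $j$ and the numbers $g\in[m]$, where $j$ may be matched to $g$ if $(j,w_j)$ fits $g$. There are at least as many unmatched $g$ as unmatched active $j$. So, by $(*)$ and maximality, fewer than $h$ active indices are unmatched. These become inactive, and each matched index appends to its word a letter $u$ satisfying \eqref{e:fit}.

At least $m-sh$ indices remain active to the end. For each of them, let $A_j$ be the set offered by $\varphi_j$ through the word $w_j\in H$. It is the part of $A$ lying in the blocks to which $j$ was matched. For the other $j\in[m]$, let $A_j=\emptyset$. For each $i$ with $b_i>0$, all but at most $sh$ of the blocks $G_{i,g}$ were matched to an index that remained active. Hence $A_1\cup\dots\cup A_m$ is a subset of $A$ which misses at most
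$$sh(b_1+\dots+b_r)\leq shL\leq 2sd/L^2=:q$$
of its points.

\smallskip
\emph{Step 4: the last $d'$ coordinates.} Put $M=\lceil L^2\rceil$. Then $\#\Omega\leq Md'$ and $e^2M(q/d')^3\leq16e^2s^3/L<1/2$, so Proposition \ref{p:conc} provides sets $\Omega_1,\dots,\Omega_{d'}$.

Choose $i$ with $a_i$ maximal, and let $W$ be the set of points of $V_i$ that lie in some member of $H$. Then $\#W\geq2^{a_i}\geq2^{L/(2s)}\geq5M$. For $j\in[d']$, let $\varphi_{m+j}$ map $\Omega_j$ injectively into $W$ and send all other points to $z$. Every member of $H$ meets $W\cup\{z\}$ in exactly one point, so $\varphi_{m+j}$ offers $\emptyset$ and every singleton in $\Omega_j$. By Proposition \ref{p:conc}, every set of at most $q$ points is a union of sets offered by $\varphi_{m+1},\dots,\varphi_d$, one from each. These maps do not depend on $A$, and they supply exactly the points missed in Step 3.
\end{proof}

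\begin{proof}[Proof of Theorem \ref{B}]
Identify $X$ with $\R^k$. If $K$ is a polytope with $2m$ facets, then $X$ embeds isometrically in $\ell_\infty^m$. The balls of $\ell_\infty^d(X)$ are then traces of balls of $\ell_\infty^{md}$, and \cite{gk} gives $\vcdim(\mathcal C_d(X))\leq\lfloor(3md+1)/2\rfloor$.

Suppose that $K$ is not a polytope. A convex body is the intersection of its supporting half-spaces at smooth boundary points. So there are smooth boundary points $y_1,\dots,y_d$ of $K$ with distinct Euclidean unit outer normals $u_1,\dots,u_d$. Let $\sigma=\{u_1,\dots,u_d\}$, and pick $\theta<1$ with $\langle u_i,u_l\rangle<\theta$ for all $i\neq l$. The ball $\theta u_i+R(K-y_i)$ lies in the half-space $\langle x,u_i\rangle\leq\theta$. By smoothness, it contains any given interior point of this half-space once $R$ is large. Thus, for one large $R$, each singleton of $\sigma$ is a cut made by a ball of radius $R$. After rescaling we get
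\begin{equation}\label{e:single}
\Nc_1(\U,d)\geq d.
\end{equation}
The class $\{\sigma\setminus\{u\}:u\in\sigma\}$ on $\sigma$ has VC dimension at most $1$, and its $d$th power consists of traces of members of $\mathcal C_d(X)$ on $\sigma^d$. Applying Theorem \ref{A} to this class completes the proof of part 1.

For part 2 we use the following fact \cite{bpr}. Given $N$ real polynomials of bounded degree in a fixed number $l$ of variables, the sets on which they take prescribed signs in $\{-,0,+\}$ have $O(N^l)$ connected components in total. Since $K$ is semialgebraic, whether $x\in c+\rho K$, for $\rho>0$, is decided by the signs of a fixed finite list of polynomials in $(x,c,\rho)$. In particular, a sample has only polynomially many cuts, so $\vcdim(\U)<\infty$. Put $L=\log\Nc_s(\U,d)$. By \eqref{e:single},
$$\log d\leq L\leq s\log(d+1).$$
As $\U^d\subset\mathcal C_d(X)$, the lower bound follows from Theorem \ref{A}.

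For the upper bound, let $S$ be a shattered sample of size $n=td$, with $d\geq 2$. We may assume $t\geq L$, and hence $t\geq\log d$. Substitute for $x$ each of the at most $dn$ points of $\tau=\bigcup_j\pi_j(S)$. This gives $O(dn)$ polynomials in $(c,\rho)$, and so $O((dn)^{k+1})$ components, on each of which the cut $\tau\setminus(c+\rho K)$ is constant for $\rho>0$. Each component projects onto an interval of the $\rho$-axis. The endpoints of these intervals divide $(0,\infty)$ into $Q=O((dn)^{k+1})$ points and open intervals. Two radii in the same piece produce the same cuts of $\tau$, and hence the same cuts of $S$.

It follows that the balls of one fixed radius produce at least $2^n/Q$ cuts of $S$. After rescaling, Proposition \ref{p:upper} applies to $\U$. Since $\log Q=O(\log d+\log t)$ and $t\geq\log d$, it gives $t\leq L+O(1+\log t)$. Arguing as after \eqref{e:boot}, we conclude that $t\leq L+O(\log\log d)$.
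\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
By a theorem of Clarkson and Shor \cite{cs} (see also \cite[Section 11.1]{mat}), for fixed $k$ and $s$, half-spaces cut off $O(n^{\lfloor k/2\rfloor})$ subsets of size at most $s$ from any $n$ points of $\R^k$. For the matching example, take the points $(a,a^2,\dots,a^k)$, $a\in[n]$. If $T\subset[n]$ has $\lfloor k/2\rfloor$ elements, the inequality $\prod_{b\in T}(a-b)^2\geq1/2$ is affine in $(a,\dots,a^k)$ and excludes exactly the points indexed by $T$. This proves the statement about $\mathcal H_k$.

All cuts of a sample by half-spaces are also made by balls of one large radius, so rescaling gives $\Nc_{k+1}(\U_k,n)\geq\Nc_{k+1}(\mathcal H_k,n)$. The map $x\mapsto(x,|x|^2)$ turns cuts by balls into cuts by half-spaces of $\R^{k+1}$, so $\Nc_{k+1}(\U_k,n)=O(n^{\lceil k/2\rceil})$. This settles even $k$. We still need the lower bound for odd $k\geq5$ and the upper bound for $k=3$.

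\smallskip
\emph{The case $k=2m+1$, $m\geq2$.} Write $\R^k=\R^2\times\R^{m-1}\times\R^m$. Let $u_1,\dots,u_n$ be distinct unit vectors of $\R^2$. Choose $\rho$ slightly larger than $\sqrt2-1$, so that $|u_j+\rho u_l|^2$ is greater than $2$ for $l=j$ and less than $2$ for $l\neq j$. Since $m\geq2$, there are affinely independent unit vectors $p_1,\dots,p_m$ in $\R^{m-1}$. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$. For small $\varepsilon>0$, consider the $(m+1)n$ points
$$
y_l=(-\rho u_l,\,0,\,0),\qquad x_{i,a}=\big(0,\,(1-\varepsilon^2a^2)p_i,\,\varepsilon ae_i\big)\qquad(l,a\in[n],\ i\in[m]).
$$

Fix $j\in[n]$ and $b=(b_1,\dots,b_m)\in[n]^m$. The vectors $v_i=(u_j,-p_i)$ of $\R^2\times\R^{m-1}$ satisfy $|v_i|^2=2$, and they are linearly independent because the $p_i$ are affinely independent. So there is $w\in\R^2\times\R^{m-1}$ with
$$2\langle v_i,w\rangle=\tfrac12-|b|^2-b_i^2\qquad\mbox{for all }i\in[m].$$
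Put $c=\big((u_j,0)+\varepsilon^2w,\,-\varepsilon b\big)$. As $\varepsilon\to0$, we have $|c-y_l|\to|u_j+\rho u_l|$ and
\begin{align*}
|c-x_{i,a}|^2&=\big|v_i+\varepsilon^2w+\varepsilon^2a^2(0,p_i)\big|^2+\varepsilon^2|b+ae_i|^2\\
&=2+\varepsilon^2\big(2\langle v_i,w\rangle-2a^2+|b|^2+2ab_i+a^2\big)+O(\varepsilon^4)\\
&=2+\varepsilon^2\big(\tfrac12-(a-b_i)^2\big)+O(\varepsilon^4).
\end{align*}
Thus, for small $\varepsilon$, the ball with center $c$ and radius $\sqrt2$ excludes exactly $y_j,x_{1,b_1},\dots,x_{m,b_m}$. One $\varepsilon$ works for all of the finitely many pairs $(j,b)$. After rescaling, $\Nc_{k+1}(\U_k,(m+1)n)\geq n^{m+1}$.

\smallskip
\emph{The case $k=3$.} If a sample has a cut of size at most $4$, remove its points. This divides the number of such cuts by at most $16$, and leaves a sample contained in a unit ball. By Proposition \ref{p:pairs}, it therefore suffices to show that a sample $\tau$ contained in a unit ball has at most $7\#\tau$ cuts of size two. We may assume $\#\tau\geq3$.

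Let $B_x$ be the open unit ball centered at $x$. After enlarging the radius slightly and rescaling, we may assume that some point $o$ lies in $B_x$ for all $x\in\tau$, and that for each cut $\{x,y\}$ to be counted there is a point $c_{xy}\notin B_x\cup B_y$ lying in $B_z$ for all other $z\in\tau$. Define the \emph{faces}
$$\Phi_y=\partial B_y\cap\bigcap_{z\in\tau\setminus\{y\}}B_z\qquad(y\in\tau).$$
For a unit vector $w$ and $z\neq y$, we have $y+w\in B_z$ if and only if $w$ belongs to
$$\{v\in\R^3:\ |z-y|^2\,|v|<2\langle v,z-y\rangle\},$$
which is a convex cone not containing $0$. This has two consequences. First, the intersection of $\partial B_y$ with any of the other balls $B_z$, taken in any number, is connected or empty. Second, by Helly's theorem, if $\Phi_y=\emptyset$ then there is a set $W_y\subset\tau\setminus\{y\}$ of at most four points with $\partial B_y\cap\bigcap_{z\in W_y}B_z=\emptyset$.

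Consider a cut $\{x,y\}$. The segment from $o$ to $c_{xy}$ stays in $B_z$ for all $z\neq x,y$. Name the two points so that the segment leaves $B_y$ no earlier than it leaves $B_x$. Its exit point from $B_y$ is not in $B_x$, and belongs to the connected set
$$\Phi'=\partial B_y\cap\bigcap_{z\in\tau\setminus\{x,y\}}B_z.$$
If $\Phi_y=\emptyset$, then $x\in W_y$, because $\Phi'\neq\emptyset$. There are at most $4\#\tau$ cuts of this kind.

If $\Phi_y\neq\emptyset$, then $\Phi'$ has points both inside and outside $B_x$, so it contains a point $p\in\partial B_x$. The faces are pairwise disjoint, connected, relatively open subsets of the boundary of the convex set $\bigcap_{z\in\tau}B_z$, and this boundary is a topological sphere. The spheres $\partial B_x$ and $\partial B_y$ meet transversally, since they bound distinct congruent balls which overlap. Hence, near $p$, the boundary consists of an arc with $\Phi_x$ on one side and $\Phi_y$ on the other. The cuts of this second kind are therefore edges of the adjacency graph of the faces. That graph is planar, so it has at most $3\#\tau$ edges.
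\end{proof}

\begin{remark*}
The half-spaces used for the moment curve all contain the origin, as one sees by putting $a=0$. So the first formula of the Main Theorem also holds for the degenerate balls containing $0$, the analogue of the class $\mathcal D_d^0$ of \cite{gk}.
\end{remark*}

\section{Final remarks}

For arcs of a circle we have $\Nc_3(\E,n)=\Theta(n)$, so Theorem \ref{A} contains the asymptotic formula of \cite{glm} for boxes on the torus. It also shows that no Cartesian power has a rate of growth between that of boxes in $\R^d$ and that of boxes on the torus.

\begin{prop}
Let $\vcdim(\E)\leq s$, where $1\leq s<\infty$. If $\Nc_s(\E,n)$ is bounded in $n$, then $\vcdim(\E^d)=O(d)$. Otherwise $\Nc_s(\E,d)\geq d$ for all $d$, and
$$\vcdim(\E^d)=(1+o(1))\,d\log\Nc_s(\E,d).$$
\end{prop}

\begin{proof}
In the unbounded case, the Erd\H os--Rado sunflower lemma gives, for every $d\geq2$, a sample with $d$ distinct cuts of equal size whose pairwise intersections all coincide. Choose in each of them a point outside the common intersection. Every singleton of the resulting sample is a cut, so $\Nc_s(\E,d)\geq d$. Both assertions now follow from Theorem \ref{A}.
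\end{proof}

Theorem \ref{A} is informative in the linear regime too, because its constant is uniform in $\E$. Let the unit ball of a normed plane be a polygon with $2m$ sides. The corresponding degenerate balls are products of translates of its cones at the vertices; let $\E$ be the class of these translates. On a sample they behave as large balls, so $\vcdim(\E)\leq3$ by \cite{nt}. Each cone is an intersection of two half-planes of fixed directions, and so makes at most $16$ cuts of size at most $3$. On the other hand, every singleton is a cut of the sample formed by the $2m$ unit normals. Thus $2m\leq\Nc_3(\E,d)\leq32m$ for $d\geq2m$, and as $m\to\infty$,
$$\vcdim(\E^d)=\big(\log m+O(\log\log m)\big)\,d,$$
uniformly in $d\geq 2m$. This is the counterpart for polygons of the slope $3/2$ of \cite{gk}. We do not know the exact slope even for the regular hexagon, nor the second term of the expansions in the Main Theorem.

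\end{document}
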